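# The Chosen-Plaintext Capacity of a Side Channel Is a Gittins Index for Almost All S-Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side-channel bounds based on conditional $\alpha$-information assume plaintexts independent of the key. We determine the performance of the best attack when plaintexts are chosen adaptively. For a fixed memoryless leakage channel with finite input alphabet, and for almost all $n$-bit S-boxes as $n\to\infty$, key recovery takes $(1+o(1))\,n\log 2/G$ traces. Here $G$ is the largest information per trace obtained by measuring one random value repeatedly until a stopping time. With fewer traces, the exact exponent of the success probability is given by a version of $G$ built on Sibson's $\alpha$-information. When $b$ bits of the S-box output leak, the gain over known plaintexts is $O(b)$, and this order is attained. For fixed $b$ the attack also works against the AES-type inversion S-box, where we do not prove it optimal. For Hamming weight leakage in Gaussian noise at fixed signal-to-noise ratio, and almost all S-boxes, choosing plaintexts leaves the threshold unchanged.

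## I. Introduction

Information measures have been a standard tool of side-channel evaluation since the framework of Standaert et al. [1]. De Chérisey et al. [2] used mutual information to bound the number of traces needed by any distinguisher. Liu et al. [3] sharpened these bounds with a conditional version of Sibson's $\alpha$-information. Their argument requires the plaintexts to be independent of the key, which fails when each plaintext is selected after looking at the previous traces.

Such *adaptive* attacks were modeled by Köpf and Basin [4]. Veyrat-Charvillon and Standaert [5] proposed a generic adaptive strategy and measured its gain experimentally. Boreale and Pampaloni [6] bounded the gain of adaptive over nonadaptive strategies by the number of available queries. Bounds on the rate of active hypothesis testing are given in [7].

For $M$ keys, a known-plaintext attack needs at least about $(\log M)/I$ traces, where $I$ is the mutual information of one trace. An adaptive attack is a feedback code, so it needs at least about $(\log M)/C$ traces, where $C$ is the Shannon capacity of the leakage channel [8]. The ratio $C/I$ can be exponential in the number of leaking bits. To our knowledge, the true rate between these two has not been identified.

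In this paper we identify it for every fixed memoryless channel with finite input alphabet and almost all S-boxes, as the key length grows. The rate is

$$
G=\sup_\tau \frac{I(X;Y_1,\dots,Y_\tau)}{\mathbb E\tau},
$$

where the $Y_j$ are repeated measurements of the *same* sensitive value $X$, and $\tau$ is a stopping time. This is a Gittins index [9] whose reward is information. An asymptotically optimal attacker therefore draws plaintexts at random and only decides when to stop repeating each one. We also obtain the exact success exponent. It has the form found by Arimoto [10] and Dueck and Körner [11] for channel coding, with an index $G_\alpha$ in place of $\alpha$-capacity.

The proof has three ingredients:

- an *adaptive composition property*: $q$ adaptive measurements of independent values reveal at most $qG_\alpha$ of $\alpha$-information;
- a *Fano inequality for chosen plaintexts*, which transfers this bound to a fixed S-box known to the attacker, under a list-recovery condition that almost all S-boxes satisfy;
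- a *variational identity* for $G_\alpha$, which yields a matching attack.

Section II sets up the model. Section III defines the index and proves its main properties. Section IV compares it to mutual information and capacity. Section V proves the main result (Theorem 4) and treats particular S-boxes and the Hamming weight model.

## II. Background and Definitions

### A. $\alpha$-Information

Logarithms are natural, and $\rho=1-1/\alpha$ throughout. Let $\mathcal X$ be a set of $N$ elements and $p$ a distribution on it with smallest mass $p_*>0$. Let $W$ be a channel from $\mathcal X$ with densities $w(y|x)$ with respect to a measure $\mu$. For $g\ge0$ we use the *weighted* norm $\|g\|_\alpha=(\sum_x p(x)g(x)^\alpha)^{1/\alpha}$.

**Definition 1** ([12], [13]). The $\alpha$-information of $W$ with input distribution $\pi$ is

$$
I_\alpha(\pi,W)=\frac1\rho\log\int\Big(\sum_x\pi(x)w(y|x)^\alpha\Big)^{1/\alpha}d\mu(y).
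$$

For $X\sim p$ this is $I_\alpha(X;Y)=\frac1\rho\log\mathbb E\|p_{X|Y}/p\|_\alpha$. It is nondecreasing in $\alpha$, and its limit at $\alpha=1$ is mutual information. We write $I=I_1(p,W)$ and $C=\max_\pi I_1(\pi,W)$. For $\alpha>1$ and any positive probability density $\nu$, Hölder's inequality gives

$$
e^{(\alpha-1)I_\alpha(\pi,W)}\le\sum_x\pi(x)\int w(y|x)^\alpha\nu(y)^{1-\alpha}d\mu(y).\tag{1}
$$

### B. Attack Model

The key $K$ is uniform on $\mathbb F_2^n$, and $M=2^n$. The *S-box* $S$ is a permutation of $\mathbb F_2^n$. The *leakage function* $\ell:\mathbb F_2^n\to\mathcal X$ maps the uniform distribution to $p$. Put $f=\ell\circ S$. Plaintext $T_i$ produces the trace

$$
Y_i\sim W(\cdot\,|\,f(K\oplus T_i)),\qquad i=1,\dots,q.
$$

The channel is memoryless. It includes the measurement noise and any fresh masks.

**Definition 2.** A *chosen-plaintext attack* knows $S$, $\ell$ and $W$, selects each $T_i$ from the history $Z_{i-1}=(T^{i-1},Y^{i-1})$, and finally outputs $\hat K$. The supremum of $\mathbb P(\hat K=K)$ over these attacks is $\mathbb P_s(S,q)$. In a *known-plaintext attack* the $T_i$ are i.i.d. uniform and independent of $K$.

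Randomization is allowed but does not increase $\mathbb P_s(S,q)$, since the coins can be fixed to their best value. "Almost all S-boxes" means a fraction $1-o(1)$ of the permutations as $n\to\infty$, for a given sequence of leakage functions. When $p$ is held fixed, its masses are dyadic rationals.

### C. The Known-Plaintext Bound

For $\alpha>1$, the main theorem of [3] implies that a known-plaintext attack has

$$
\log M+\tfrac1\rho\log\mathbb P(\hat K=K)\le I_\alpha(K;Y^q|T^q),
$$

where

$$
e^{\rho I_\alpha(K;Y^q|T^q)}=\mathbb E_{T^q}\int\Big(\frac1M\sum_k\prod_iw(y_i|f(k\oplus T_i))^\alpha\Big)^{1/\alpha}d\mu^{\otimes q}.
$$

Jensen's inequality moves the expectation inside the power $1/\alpha$. Hence, for every S-box,

$$
\mathbb P(\hat K=K)\le e^{-\rho(\log M-qI_\alpha(X;Y))}.\tag{2}
$$

We seek the quantity that replaces $I_\alpha$ in (2) for chosen plaintexts.

## III. The Index of $\alpha$-Information

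### A. Definition by Optimal Stopping

Let $X\sim p$ and, given $X$, let $Y_1,Y_2,\dots$ be i.i.d. with law $W(\cdot|X)$. Put

$$
r_j=p_{X|Y^j}/p,\qquad D_j=D(p_{X|Y^j}\|p).
$$

A *stopping rule* is a bounded stopping time $\tau\ge1$ of $(Y_j)$. For such a rule, $I(X;Y^\tau)=\mathbb ED_\tau$.

**Definition 3.** The *index* of $(p,W)$ is $G=G_1=\sup_\tau \mathbb ED_\tau/\mathbb E\tau$. For $1<\alpha<\infty$, the *$\alpha$-index* $G_\alpha$ is the least $\gamma$ such that

$$
\mathbb E\big[\|r_\tau\|_\alpha\,e^{-\rho\gamma\tau}\big]\le1\quad\text{for every stopping rule }\tau.\tag{3}
$$

Since $1\le\|r_\tau\|_\alpha\le p_*^{-\rho}$, this least value exists and lies in $[0,\log(1/p_*)]$.

*Remark 1.* The ratio defining $G$ is the undiscounted form of Gittins' index [9], which also governs restart policies [14]. Multiplicative indices such as (3) arise for risk-sensitive bandits [15].

### B. Basic Properties

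**Property 1** (Bounds). *Let $\Pi_\alpha$ be the set of distributions proportional to $p(x)\prod_jw(y_j|x)^\alpha$ for some finite, possibly empty, sequence $(y_j)$. For $\alpha\ge1$,*

$$
I_\alpha(X;Y)\le G_\alpha\le\sup_{\pi\in\Pi_\alpha}I_\alpha(\pi,W).
$$

*In particular, $I\le G\le C$.*

*Proof.* The rule $\tau=1$ gives the lower bound. Let $\gamma$ be the right-hand side, and let $\pi_j\propto p\,r_j^\alpha$, which belongs to $\Pi_\alpha$. For $\alpha>1$, Bayes' rule gives

$$
\mathbb E\big[\|r_{j+1}\|_\alpha\,\big|\,Y^j\big]=\|r_j\|_\alpha\,e^{\rho I_\alpha(\pi_j,W)}.
$$

Thus $\|r_j\|_\alpha e^{-\rho\gamma j}$ is a supermartingale. For $\alpha=1$, we have $\mathbb E[D_{j+1}-D_j|Y^j]=I_1(\pi_j,W)$, so $D_j-\gamma j$ is a supermartingale. Optional stopping concludes both cases. ∎

**Property 2** (Consistency). *One has $G_\alpha\ge G$, and $G_\alpha\to G$ as $\alpha\downarrow1$.*

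*Proof.* Jensen's inequality gives $\|r_j\|_\alpha\ge e^{\rho D_j}$. Applying it again in (3) gives $\mathbb ED_\tau\le G_\alpha\mathbb E\tau$, so $G\le G_\alpha$.

If $G=0$, then $r_\tau\equiv1$ almost surely and $G_\alpha=0$. Assume $G>0$. Put $c=(\alpha-1)p_*^{1-\alpha}$ and $\psi(r)=r\log r-r+1$. Comparing second derivatives on $(0,1/p_*]$ shows that

$$
r^\alpha-1-\alpha(r-1)\le\alpha c\,\psi(r).
$$

Therefore $\|r_j\|_\alpha\le(1+\alpha cD_j)^{1/\alpha}\le1+cD_j$.

For $\alpha$ near $1$, let $z=1-cG\in(0,1)$. Let $J\ge1$ be independent of everything else, with $\mathbb P(J>j)=z^j$. Apply the definition of $G$ to each rule $\tau\wedge j$ and average over $j\sim J$:

$$
\mathbb E[D_\tau z^\tau]\le\mathbb ED_{\tau\wedge J}\le G\,\mathbb E[\tau\wedge J]=\frac{\mathbb E[1-z^\tau]}{c}.
$$

Hence $\mathbb E[(1+cD_\tau)z^\tau]\le1$ for every $\tau$, and $\rho G_\alpha\le-\log(1-cG)$. The claim follows because $c/\rho\to1$. ∎

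### C. Adaptive Composition

In the *ideal experiment*, $\mathbf X=(X_t)_{t\in\mathbb F_2^n}$ has i.i.d. entries of law $p$, and plaintext $t$ returns a sample of $W(\cdot|X_t)$. Run any deterministic adaptive strategy in this experiment. Let $Q$ be the law of the history, and let $\Lambda_i(\mathbf x)$ be the ratio of the posterior of $\mathbf X$ given $Z_i$ to its prior. Norms of $\Lambda_i$ are weighted by this prior.

**Property 3** (Adaptive Composition). *For $\alpha>1$ and $i\le q$,*

$$
\mathbb E_Q\|\Lambda_i\|_\alpha\le e^{\rho iG_\alpha},\qquad\text{that is,}\qquad I_\alpha(\mathbf X;Z_i)\le iG_\alpha.
$$

*Proof.* We use a multiplicative version of the fair-charge argument for bandits [16]. The likelihood of the history factorizes over plaintexts. So $\Lambda_i(\mathbf x)=\prod_tr^{(t)}(x_t)$, where $r^{(t)}$ is $r_j$ evaluated at the $j$ traces taken so far with plaintext $t$. It follows that $\|\Lambda_i\|_\alpha=\prod_t\|r^{(t)}\|_\alpha$.

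Put $\lambda=\rho G_\alpha$. For a single repeatedly measured value, define $V_q=\|r_q\|_\alpha$ and

$$
V_j=\max\big\{\|r_j\|_\alpha,\ e^{-\lambda}\,\mathbb E[V_{j+1}|Y^j]\big\}.
$$

By backward induction, $V_0$ is the maximum of $\mathbb E[\|r_\tau\|_\alpha e^{-\lambda\tau}]$ over stopping times $0\le\tau\le q$. By (3), $V_0=1$.

Let $V^{(t)}$ be $V_j$ evaluated at the traces taken with $t$. A query at $t$ changes only $V^{(t)}$. Since the posterior is a product, the conditional law of the new trace depends only on the earlier traces at $t$. Each query therefore multiplies $\prod_tV^{(t)}$ by at most $e^\lambda$ in conditional expectation. This product starts at $1$ and dominates $\|\Lambda_i\|_\alpha$. ∎

### D. A Variational Identity

Let $P^\tau$ be the law of $(X,Y^\tau)$. To a rule $\tau$ and a law $\tilde P$ with $D(\tilde P\|P^\tau)<\infty$, associate

$$
a=\frac{\tilde{\mathbb E}\,D(\tilde P_{X|Y^\tau}\|p)}{\tilde{\mathbb E}\tau},\qquad d=\frac{D(\tilde P\|P^\tau)}{\tilde{\mathbb E}\tau}.
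$$

These are the information per trace under $\tilde P$ and its large-deviation cost per trace. Let $\mathcal A$ be the set of all such pairs $(a,d)$, and put $\Phi(\rho)=\sup_{\mathcal A}(\rho a-d)$. Since $0\le a\le\log(1/p_*)$, the function $\Phi$ is continuous on $[0,1]$.

**Proposition 1.** *For $1<\alpha<\infty$, one has $\Phi(\rho)=\rho G_\alpha$.*

*Proof.* For a posterior $pr$, the Gibbs variational formula gives

$$
\max_\pi\big\{\rho D(\pi\|p)-D(\pi\|pr)\big\}=\max_\pi\big\{\mathbb E_\pi\log r-\tfrac1\alpha D(\pi\|p)\big\}=\log\|r\|_\alpha.
$$

Split $D(\tilde P\|P^\tau)$ by the chain rule, and apply the Gibbs formula again to the law of $Y^\tau$. For every real $\lambda$ this yields

$$
\sup_{\tilde P}\ (\rho a-d-\lambda)\,\tilde{\mathbb E}\tau=\log\mathbb E\big[\|r_\tau\|_\alpha e^{-\lambda\tau}\big].
$$

Hence $\Phi(\rho)\le\lambda$ if and only if (3) holds with $\rho\gamma=\lambda$. ∎

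## IV. Comparison to Mutual Information and Capacity

### A. A Logarithmic Upper Bound

**Theorem 1.** *For every $(p,W)$,*

$$
G\le30\Big(2+\log\frac1{p_*}\Big)I_{1/2}(X;Y)\le30\Big(2+\log\frac1{p_*}\Big)I.
$$

*In particular, $G=O(bI)$ if $\ell$ depends on only $b$ bits.*

*Proof.* Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\kappa=2+\log(1/p_*)$. Fix a rule $\tau$. Let $P_x$ be the law of $Y^\tau$ given $X=x$, let $\bar P=\sum_xp(x)P_x$, and let $W_x=W(\cdot|x)$.

*Step 1.* We use the known inequality $\psi(r)\le(2+\log^+r)(\sqrt r-1)^2$ (see [17]). As a function of $\sqrt r$, the right side minus the left is nonincreasing on $[0,1]$, convex on $[1,\infty)$, and has a double zero at $1$, which proves it.

Since $dP_x/d\bar P\le1/p_*$, we get $D(P_x\|\bar P)\le\kappa\mathsf H^2(P_x,\bar P)$. Let $X'$ be an independent copy of $X$. For any $x_0\in\mathcal X$,

$$
I(X;Y^\tau)\le\kappa\,\mathbb E\mathsf H^2(P_X,P_{X'})\le2\kappa\,\mathbb E\mathsf H^2(P_X,P_{x_0}).\tag{4}
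$$

The first inequality uses convexity of $\mathsf H^2$. The second holds because $\mathbb E\mathsf H^2(P_X,P_{X'})$ is twice the variance of the Hilbert space vector $\sqrt{dP_X}$.

*Step 2.* We show that

$$
\mathsf H^2(P_x,P_{x_0})\le\tfrac{15}2\,\mathsf H^2(W_x,W_{x_0})\,\mathbb E[\tau|X=x_0],\tag{5}
$$

using the localization familiar from Hellinger processes [18]. In this step, all expectations are conditional on $X=x_0$. Let

$$
U_j=\prod_{i\le j}\sqrt{w(Y_i|x)/w(Y_i|x_0)},\qquad\eta=\tfrac12\mathsf H^2(W_x,W_{x_0}).
$$

Then $\mathbb E[U_{j+1}|Y^j]=(1-\eta)U_j$, the process $U_j^2$ is a supermartingale, and $\frac12\mathsf H^2(P_x,P_{x_0})=1-\mathbb EU_\tau$.

Let $\tau'$ be the minimum of $\tau$ and the first time $U_j>3$. Then

$$
u:=1-\mathbb EU_{\tau'}=\eta\,\mathbb E\sum_{j=0}^{\tau'-1}U_j\le3\eta\,\mathbb E\tau,\qquad\mathbb E(U_{\tau'}-1)^2\le2u.
$$

Since $z\le\frac34(z-1)^2$ for $z\ge3$,

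$$
\mathbb EU_\tau\ge\mathbb E\big[U_{\tau'}\mathbf 1\{U_{\tau'}\le3\}\big]\ge1-u-\tfrac32u.
$$

This proves (5).

*Step 3.* Put $A(x)=\mathbb E\mathsf H^2(W_X,W_x)$ and $B(x)=\mathbb E[\tau|X=x]$. By Cauchy–Schwarz, $\mathbb E\sqrt{AB}\le\sqrt{\mathbb EA\,\mathbb EB}$ under $p$. So some $x_0$ satisfies $A(x_0)B(x_0)\le\mathbb EA\cdot\mathbb E\tau$. Definition 1 gives $\mathbb EA=2(1-e^{-I_{1/2}})\le2I_{1/2}$. With (4) and (5), this gives $I(X;Y^\tau)\le30\kappa I_{1/2}\,\mathbb E\tau$. ∎

### B. Zero-Value Leakage

The logarithm in Theorem 1 is necessary. Consider an idealized form of the zero-value leakage of multiplicative masking [19]. Let $X$ indicate that a $b$-bit word is zero, an event of probability $\zeta=2^{-b}$. The trace is $0$ if the word is zero, and a fair bit otherwise.

This is a Z-channel with $C=\log(5/4)$. With $h$ the binary entropy,

$$
I=h\big(\tfrac{1-\zeta}2\big)-(1-\zeta)\log2\le\zeta\log2.
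$$

Stop at the first $1$, or after $2b$ traces. Then $\mathbb E\tau\le2+2b\zeta$, and $X$ is determined with error probability at most $\zeta^2$. By Fano's inequality,

$$
\frac GI\ge\frac{h(\zeta)-h(\zeta^2)}{(2+2b\zeta)\,\zeta\log2}=(1+o(1))\frac b2\qquad(b\to\infty).\tag{6}
$$

For $b=8$ this lower bound exceeds $4.5$.

### C. Hamming Weight Leakage

**Proposition 2.** *Let $p$ be binomial $(n,\frac12)$, let $W(\cdot|x)=\mathcal N(x,\sigma^2)$, and let $s=n/(4\sigma^2)$ be the signal-to-noise ratio. For all $\alpha\ge1$,*

$$
G_\alpha\le\tfrac12\log(1+\alpha s).
$$

*Proof.* By Property 2 we may take $\alpha>1$. Each $\pi\in\Pi_\alpha$ is proportional to $\binom nxe^{\theta x-cx^2}$ with $c\ge0$. Let $m$ be its mean, and let $\beta$ be the binomial law on $\{0,\dots,n\}$ with the same mean.

We use a standard convex comparison (cf. [20]). Since $\log(\pi/\beta)$ is concave, the set $\{\pi>\beta\}$ is an interval. From any convex $\varphi$ one can subtract an affine function so that the result is nonpositive on this interval and nonnegative outside it. Hence $\mathbb E_\pi\varphi\le\mathbb E_\beta\varphi$.

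Hoeffding's lemma now gives $\mathbb E_\pi e^{u(X-m)}\le e^{u^2n/8}$. Averaging over $u\sim\mathcal N(0,2\kappa)$ gives

$$
\mathbb E_\pi e^{\kappa(X-m)^2}\le(1-\kappa n/2)^{-1/2}\qquad(0\le\kappa<2/n).
$$

Take $\nu=\mathcal N(m,\sigma^2(1+\alpha s))$ in (1). A Gaussian integration yields

$$
\int w(y|x)^\alpha\nu(y)^{1-\alpha}dy=\frac{(1+\alpha s)^{\alpha/2}}{(1+\alpha^2s)^{1/2}}\,e^{\kappa(x-m)^2},\qquad\kappa=\frac{\alpha(\alpha-1)}{2\sigma^2(1+\alpha^2s)}.
$$

Here $1-\kappa n/2=(1+\alpha s)/(1+\alpha^2s)$. So the right side of (1) is at most $(1+\alpha s)^{(\alpha-1)/2}$, and Property 1 concludes. ∎

For fixed $s$, the central limit theorem and lower semicontinuity of mutual information give $\liminf_n I\ge\frac12\log(1+s)$. Thus $I$ and $G$ have the same limit. Table I collects the two examples.

**Table I.** The three rates in two leakage models.

| Rate | Zero-value, $b\to\infty$ | Hamming weight, fixed $s$, $n\to\infty$ |
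|---|---|---|
| $I$ | $\Theta(2^{-b})$ | $\frac12\log(1+s)+o(1)$ |
| $G$ | $\Theta(b\,2^{-b})$ | $\frac12\log(1+s)+o(1)$ |
| $C$ | $\log(5/4)$ | $(\frac12+o(1))\log n$ |

## V. Application to Side-Channel Analysis

### A. Two Properties of Almost All S-Boxes

In a real attack, the values $f(K\oplus t)$ are all determined by the $n$ key bits, and the attacker knows how. The following conditions limit the use that can be made of this dependence. The first is a weighted form of list recovery [21], required for every choice of plaintexts.

**Definition 4.** The S-box is *$(q,L)$-list-recoverable* if the following holds. For any distinct $t_1,\dots,t_j$ with $j\le q$, and any $g_i:\mathcal X\to[0,\infty)$ with $\|g_i\|_1=1$, at most $L$ keys $k$ satisfy

$$
\prod_{i\le j}g_i(f(k\oplus t_i))>M.
$$

It is *$\delta$-balanced* if, for uniform $T$, all $k\ne k'$ and all $x,x'$,

$$
\big|\mathbb P\big(f(k\oplus T)=x,\ f(k'\oplus T)=x'\big)-p(x)p(x')\big|\le\delta.
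$$

**Lemma 1.** *Let $m=149+\lceil(q+1)\log M+qN\log(3qn)\rceil$ and $L=q^2m$. A uniformly random S-box is $(q,L)$-list-recoverable with probability at least $1-1/M$.*

*Proof.* We may assume $L<M$, and hence $q<M$. Padding with $g_i\equiv1$, we may also assume $j=q$.

Round each value of $g_i$ up to the grid $\{(1+1/q)^l/q:l=0,1,\dots\}$, obtaining $g_i'$. Then $\|g_i'\|_1\le1+2/q$. Since $g_i\le1/p_*\le M$, only indices $l\le2qn$ occur. So there are at most $M^q(3qn)^{qN}$ choices of $(t_i,g_i')_{i\le q}$.

Fix one choice. By Markov's inequality, the set

$$
\mathcal B=\Big\{\mathbf x\in\mathcal X^q:\prod_ig_i'(x_i)>M\Big\}
$$

has $p^{\otimes q}$-measure at most $e^2/M$.

Suppose that more than $L$ keys have their word $(f(k\oplus t_i))_i$ in $\mathcal B$. The set $k\oplus\{t_1,\dots,t_q\}$ meets the corresponding set of at most $q^2$ keys, including $k$ itself. So we can select $m$ of these keys whose sets are pairwise disjoint.

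On $v$ distinct inputs, the law of the outputs of a random permutation has density at most

$$
\prod_{i<v}(1-i/M)^{-1}\le e^{v^2/M}
$$

with respect to independent uniform outputs. For $v=mq$ this is at most $e^m$, because $q^2m<M$. The probability that $m$ such keys exist is therefore at most

$$
\binom Mm\Big(\frac{e^2}M\Big)^me^m\le\Big(\frac{e^4}m\Big)^m\le e^{-m}.
$$

A union bound over the choices of $(t_i,g_i')$ concludes. ∎

**Lemma 2.** *Almost all S-boxes are $2M^{-1/3}$-balanced.*

*Proof.* Fix $\Delta\ne0$, $x$ and $x'$. Let $F$ count the $u$ with $f(u)=x$ and $f(u\oplus\Delta)=x'$. Then $|\mathbb EF/M-p(x)p(x')|\le1/(M-1)$.

A transposition of two values of $S$ changes $F$ by at most $4$. Reveal the values of $S$ one at a time, as in [22]. Azuma's inequality gives

$$
\mathbb P\big(|F-\mathbb EF|>M^{2/3}\big)\le2e^{-M^{1/3}/32}.
$$

A union bound over at most $M^3$ triples $(\Delta,x,x')$ concludes. ∎

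### B. A Fano Inequality for Chosen Plaintexts

**Theorem 2.** *If $S$ is $(q,L)$-list-recoverable, then for every channel $W$ and every $\alpha>1$,*

$$
\mathbb P_s(S,q)\le(1+qLN)\,e^{-\rho(\log M-qG_\alpha)}.\tag{7}
$$

*Proof.* Fix a deterministic attack, which may depend on $S$, and run it also in the ideal experiment of Section III-C. Put $\mathbf x_k=(f(k\oplus t))_t$ and $\Lambda_i(k)=\Lambda_i(\mathbf x_k)$. The real law of $Z_i$ given $K=k$ is the ideal law given $\mathbf X=\mathbf x_k$. It therefore has density $\Lambda_i(k)$ with respect to $Q$.

Define a threshold and a list, both functions of $Z_i$:

$$
\theta_i=M^{1/\alpha}\|\Lambda_i\|_\alpha,\qquad\mathcal L_i=\{k:\Lambda_i(k)>\theta_i\}.
$$

Apply Definition 4 to the plaintexts queried so far, with the functions $(r^{(t)}/\|r^{(t)}\|_\alpha)^\alpha$. This gives $|\mathcal L_i|\le L$. Also $\mathcal L_0=\emptyset$.

If the attack succeeds, then either $K\notin\mathcal L_q$, or $K\in\mathcal L_i\setminus\mathcal L_{i-1}$ for some $i$. In the first case,

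$$
\mathbb P(\hat K=K\notin\mathcal L_q)=\frac1M\mathbb E_Q\big[\Lambda_q(\hat K)\mathbf 1\{\hat K\notin\mathcal L_q\}\big]\le\frac{\mathbb E_Q\theta_q}M.
$$

For the second case, condition on $Z_{i-1}$ and write $\mathcal L_i(y)$ for the list obtained when $Y_i=y$. Then

$$
\begin{aligned}
\mathbb P(K\in\mathcal L_i\setminus\mathcal L_{i-1})
&=\frac1M\,\mathbb E_Q\int\sum_{k\in\mathcal L_i(y)\setminus\mathcal L_{i-1}}\Lambda_{i-1}(k)\,w(y|f(k\oplus T_i))\,d\mu(y)\\
&\le\frac LM\,\mathbb E_Q\theta_{i-1}\int\sum_xw(y|x)\,d\mu(y)=\frac{LN}M\,\mathbb E_Q\theta_{i-1}.
\end{aligned}
$$

By Property 3, $\mathbb E_Q\theta_i/M\le M^{-\rho}e^{\rho qG_\alpha}$ for all $i\le q$. Adding the $q+1$ bounds proves (7). ∎

### C. A Matching Attack

Define

$$
E(R)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\,(R-G_\alpha).
$$

By Property 2, $E(R)=0$ for $R\le G$ and $E(R)>0$ for $R>G$.

**Theorem 3.** *Fix $(p,W)$. Let $S_n$ be $\delta_n$-balanced with $\delta_n\to0$, and let $(\log M)/q\to R\in(0,\infty)$. Then*

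$$
\limsup_{n\to\infty}-\frac1q\log\mathbb P_s(S_n,q)\le E(R).
$$

*If $R<G$, then $\mathbb P_s(S_n,q)\to1$.*

*Proof.* Let $(a,d)=\sum_lc_l(a_l,d_l)$ be a finite convex combination of points of $\mathcal A$, arising from rules $\tau_l$ and laws $\tilde P_l$. Fix $\varepsilon\in(0,1)$.

*The attack.* For each $l$, run $\lfloor(1-\varepsilon)c_lq/\tilde{\mathbb E}_l\tau_l\rfloor$ blocks of type $l$. In such a block, draw an independent uniform plaintext $T$ and repeat it until $\tau_l$ stops. Give each key the score

$$
\Gamma(k)=\prod_{\text{blocks}}\frac{\tilde P_l\big(f(k\oplus T)\,\big|\,Y^{\tau_l}\big)}{p(f(k\oplus T))},
$$

using any fixed versions of the conditional laws. Output $k$ with probability proportional to $\Gamma(k)$. The attack gives up if the blocks need more than $q$ traces or if all scores vanish. For the analysis we let all blocks run to completion.

*Wrong keys.* Given $K$, the pairs $(X,Y^{\tau_l})$ with $X=f(K\oplus T)$ are independent across blocks, with laws $P^{\tau_l}$. Condition on $K$ and on all these pairs. The plaintexts remain independent, and each is uniform on the set where $f(K\oplus T)=X$.

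For $k\ne K$, balance shows that the conditional law of $f(k\oplus T)$ is at most $(1+\eta_n)p$, where $\eta_n=\delta_n/p_*^2\to0$. There are at most $q$ blocks, so the conditional mean of $\Gamma(k)$ is at most $(1+\eta_n)^q$. Jensen's inequality, used as in [23], gives

$$
\mathbb P_s(S_n,q)\ge\mathbb E\left[\mathbf 1\{\text{at most }q\text{ traces}\}\,\frac{\Gamma(K)}{\Gamma(K)+M(1+\eta_n)^q}\right].\tag{8}
$$

*Change of measure.* Let $\mathbf P$ and $\tilde{\mathbf P}$ be the products over blocks of the $P^{\tau_l}$ and the $\tilde P_l$. Let $\mathcal E$ be the event that the blocks use at most $q$ traces and that

$$
\log\Gamma(K)\ge q\big((1-\varepsilon)a-\varepsilon\big),\qquad\log\frac{d\tilde{\mathbf P}}{d\mathbf P}\le q(d+\varepsilon).
$$

All three conditions concern sums of independent integrable variables under $\tilde{\mathbf P}$. The law of large numbers, applied to each block type, gives $\tilde{\mathbf P}(\mathcal E)\to1$. Hence $\mathbf P(\mathcal E)\ge(1-o(1))e^{-q(d+\varepsilon)}$.

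Restrict (8) to $\mathcal E$, let $n\to\infty$, and then let $\varepsilon\to0$:

$$
\limsup-\frac1q\log\mathbb P_s(S_n,q)\le d+(R-a)^+=\max_{0\le\rho\le1}\{d+\rho(R-a)\}.
$$

The expression in braces is affine in $\rho$ and affine in $(a,d)$, and $[0,1]$ is compact. By the minimax theorem, the infimum of the right side over the convex hull of $\mathcal A$ is $\max_{0\le\rho\le1}\{\rho R-\Phi(\rho)\}$. This equals $E(R)$, by Proposition 1 and the continuity of $\Phi$.

If $R<G$, use a single rule with $a=I(X;Y^\tau)/\mathbb E\tau>R$ and take $\tilde P=P^\tau$. Then $\mathbf P(\mathcal E)\to1$. For small $\varepsilon$, the ratio in (8) tends to $1$ uniformly on $\mathcal E$. ∎

### D. Main Result

**Theorem 4** (Chosen-Plaintext Capacity and Success Exponent). *Fix $(p,W)$. There are sets $\mathcal S_n$, containing almost all S-boxes, with the following property. If $S_n\in\mathcal S_n$ and $(\log M)/q\to R\in(0,\infty)$, then $\mathbb P_s(S_n,q)\to1$ when $R<G$, and for every $R$,*

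$$
\lim_{n\to\infty}-\frac1q\log\mathbb P_s(S_n,q)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\,(R-G_\alpha).
$$

*This limit is positive exactly when $R>G$. In particular, if $G>0$, the number of traces needed to reach any fixed success rate in $(0,1)$ is*

$$
q_{\min}=(1+o(1))\,\frac{\log M}G.
$$

*Proof.* Let $\mathcal S_n$ consist of the S-boxes that are $2M^{-1/3}$-balanced and $(n^2,L)$-list-recoverable, with $L$ given by Lemma 1. By Lemmas 1 and 2, these are almost all S-boxes. For large $n$ we have $q\le n^2$, and $1+qLN$ is at most polynomial in $n$. Theorem 2 then gives $\liminf-\frac1q\log\mathbb P_s(S_n,q)\ge E(R)$. Theorem 3 gives the reverse inequality and the case $R<G$. The formula for $q_{\min}$ follows because $\mathbb P_s(S_n,q)$ is nondecreasing in $q$. ∎

*Remark 2.* With $\tau=1$, the attack of Theorem 3 is a known-plaintext attack. Together with (2), this gives the known-plaintext threshold $(\log M)/I$ for the same S-boxes. The asymptotic gain from choosing plaintexts is therefore exactly $G/I$. It is $O(b)$ when $b$ bits leak, by Theorem 1, and (6) shows that this order is attained.

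### E. Particular S-Boxes

**Proposition 3** (Inversion). *Identify $\mathbb F_2^n$ with $\mathbb F_{2^n}$. Let $S_n$ be the map $u\mapsto1/u$, with $0\mapsto0$, followed by any invertible $\mathbb F_2$-affine map, as in the AES. Let $\ell$ be a fixed function of $b$ output bits. Then $S_n$ is $4^b(2\sqrt M+3)/M$-balanced, so Theorem 3 applies.*

*Proof.* Let $\chi=(-1)^{\mathrm{Tr}}$, let $\Delta\ne0$, and let $(\beta,\beta')\ne(0,0)$. Consider

$$
\sum_u\chi\Big(\frac\beta u+\frac{\beta'}{u+\Delta}\Big).
$$

This sum vanishes if $\beta$ or $\beta'$ is zero. Otherwise, substitute $z=u/(u+\Delta)$ for $u\notin\{0,\Delta\}$. Up to a sign, these terms become

$$
\sum_{z\ne0,1}\chi\Big(\frac\beta{\Delta z}+\frac{\beta'z}\Delta\Big).
$$

The Kloosterman sum over all $z\neq0$ has modulus at most $2\sqrt M$ by Weil's bound [24, Thm. 5.45]. So the original sum has modulus at most $2\sqrt M+3$.

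By Fourier inversion, each pair of $b$-bit patterns has probability within $(2\sqrt M+3)/M$ of $4^{-b}$. Summing over at most $4^b$ pairs concludes. ∎

For example, take zero-value leakage with $b=8$. For large $n$, the inversion S-box is broken with at least $4.5$ times fewer traces than any known-plaintext attack needs.

The next result shows that "almost all" cannot be replaced by "all" in Theorem 4 when $G<C$.

**Proposition 4** (Exceptional S-Boxes). *Fix $(p,W)$ and $0<R<C$. There are S-boxes $S_n$ with $\mathbb P_s(S_n,q)\to1$ when $(\log M)/q\to R$.*

*Proof.* Choose a distribution $p^0$ with dyadic masses and $I_1(p^0,W)>R$. Let $p^1$ be the point mass at some $x_1$ for which $W(\cdot|x_1)$ is an extreme point of the convex hull of the rows of $W$. Choose an integer $c$ with $2^{1-c}<p_*$, and define the fully supported distribution $p^2$ by

$$
p=2^{-c}(p^0+p^1)+(1-2^{1-c})p^2.
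$$

Split $\mathbb F_2^n$ into $2^c$ slices according to the first $c$ bits. Define $f$ as follows:

- On one slice, $f$ has histogram $p^0$ and is $o(1)$-balanced. This is possible by Lemma 2.
- On a second slice, $f\equiv x_1$.
- The remaining symbols are spread evenly over the other slices, so that the total histogram is $p$ and each of these slices has histogram tending to $p^2$.

Any $f$ with histogram $p$ has the form $\ell\circ S$.

For each of the $2^c$ plaintext prefixes, take $\lceil\sqrt n\rceil$ traces with uniform suffixes. The output laws induced by $p^0$ and $p^2$ are mixtures of at least two distinct rows, so both differ from $W(\cdot|x_1)$. With probability tending to $1$, the attacker thus finds the prefix that reaches the constant slice. This reveals the first $c$ key bits.

All further queries can then be directed to the first slice. There Theorem 3 applies with input distribution $p^0$, whose index exceeds $R$ by Property 1. ∎

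### F. The Hamming Weight Model

We end with the model simulated in [3], where $\ell$ is the Hamming weight and the noise is $\mathcal N(0,\sigma^2)$. Its alphabet grows with $n$, so it needs a separate statement.

**Theorem 5.** *Fix the signal-to-noise ratio $s=n/(4\sigma^2)>0$, and let $(\log M)/q\to R\in(0,\infty)$. For almost all S-boxes:*

1. *if $R>\frac12\log(1+s)$, every chosen-plaintext attack has exponentially small success probability;*
2. *if $R<\frac12\log(1+s)$, a known-plaintext attack succeeds with probability tending to $1$.*

*Proof.* Since $N=n+1$, the prefactor in (7) is polynomial in $n$ by Lemma 1. Proposition 2, with $\alpha$ close to $1$, proves the first claim.

For the second, center the weights and traces at $n/2$ and divide them by $\sigma$. Let $\imath(x,y)$ be the information density of the channel with input $\mathcal N(0,s)$ and noise $\mathcal N(0,1)$. Let $\imath_B$ be $\imath$ clipped to $[-B,B]$. Choose $\varepsilon>0$ and then $B$ so that $e^{-B}<\varepsilon$ and $\imath_B$ has mean greater than $R+\varepsilon$ in this Gaussian channel. For an input independent of the output, $e^{\imath_B}$ has mean at most $1+e^{-B}$.

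By Lemma 2 and the central limit theorem, the normalized weights under two distinct keys converge jointly to independent $\mathcal N(0,s)$ variables, uniformly over pairs of keys. Since $\imath_B$ is bounded and continuous, both mean estimates hold up to $o(1)$ in the actual model.

Score each key by summing $\imath_B$ over the traces, and output the key with the highest score. The true key exceeds $q(R+\varepsilon)$ with probability tending to $1$, by Chebyshev's inequality. By Markov's inequality, the probability that some wrong key does so is at most

$$
Me^{-q(R+\varepsilon)}\big(1+e^{-B}+o(1)\big)^q\to0.\qquad∎
$$

*Remark 3.* The thresholds above are asymptotic in the key length. Inequality (7) holds for every $n$, but with the list size of Lemma 1 it gives no numerical guarantee at $n=8$. For the inversion S-box we have proved only the attack. By Theorem 2, its optimality would follow from $(n^2,2^{o(n)})$-list-recoverability, which we leave open.
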